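\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bv}[1]{\bm{#1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Exact Worst-Case Errors of Proper Orthogonal Decomposition using Merge-and-Truncate Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the worst-case error of the merge-and-truncate (MAT) method for proper orthogonal decomposition (POD). For $P$ blocks merged in series at rank $r$, Charumathi, Ramakrishna and Vasudevan bounded the spectral error by $(2^{P+1}-3)\sigma_{r+1}$. We show that its square is at most $P\sigma_{r+1}^2+\sigma_{r+2}^2+\dots+\sigma_{r+P}^2$. For $r\ge2$, this is the exact worst case for every prescribed sequence of trailing singular values. For $r=1$, the exact value is $P\sigma_2^2$. Both results extend to every binary merge tree, with weights given by the long-path decomposition of the tree. We also find the exact worst-case principal angle between the true and computed POD subspaces of dimension at least three. Finally, we find the best rank-independent constant for the Schatten norms with $1\le p\le2$, and for all unitarily invariant norms taken together.
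\end{abstract}

\section{Introduction}
Proper orthogonal decomposition (POD) describes a dataset by the leading left singular vectors of its snapshot matrix. When the matrix is too large for memory, or is spread over several machines, it can be processed in column blocks. Each block is replaced by a truncated SVD, and the results are repeatedly merged and truncated again. Every such merge-and-truncate (MAT) operation loses some information. In this paper, we find how large the total loss can be.

The following notation is used. Matrices are real and are written in upper case, and vectors are written in bold lower case. The data matrix $X$ is $m\times n$ and is divided into $P\ge2$ column blocks. The singular values of a matrix $Y$ are $\sigma_1(Y)\ge\sigma_2(Y)\ge\cdots$, continued by zeros, and $\sigma_i$ stands for $\sigma_i(X)$. Eigenvalues $\lambda_i$ are ordered in the same way. A rank-$r$ truncated SVD of $Y$ is denoted by $[Y]_r$. The spectral, Frobenius and Schatten norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$, and $\preceq$ is the positive semidefinite order. Arithmetic is exact. All results hold however ties between singular values are broken.

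Error analyses of such methods are of two kinds. In the first, the error is expressed through the singular values discarded during the computation, or through a tolerance imposed on them. Chahlaoui, Gallivan and Van Dooren \cite{CGV} treat the incremental SVD as an orthogonal transformation of the columns and estimate the errors in the singular values and subspaces; see also \cite{BGV}. Himpe, Leibner and Rave \cite{HLR} control the Frobenius error on an arbitrary tree by adding squared local errors. In the operator norm, Fareed and Singler \cite{FS} obtain a bound that is linear in the number of updates. Zhang \cite{Zhang} reduces this to the square root and shows that the rate is attained. In the second kind of analysis, the rank is fixed and the error is compared a priori with the singular values of $X$. The bounds of Iwen and Ong \cite{IO} and of Charumathi, Ramakrishna and Vasudevan \cite{CRV} are of this kind, and both are exponential in the depth of the computation. Guarantees are also available for other algorithms, such as Frequent Directions \cite{GLPW} and a variant of Oja's method \cite{PX}, but they do not apply to MAT.

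In this paper, we give an exact analysis of the second kind. Let $Z$ be the result of the series of MAT operations studied in \cite{CRV}. Prescribe any trailing singular values $\sigma_{r+1},\sigma_{r+2},\dots$, and take the supremum over all partitioned matrices that have them. Our main result is
\begin{equation}\label{eq:main}
\sup\|X-Z\|_2^2=
\begin{cases}
P\sigma_{r+1}^2+\sigma_{r+2}^2+\dots+\sigma_{r+P}^2, & r\ge2,\\
P\sigma_2^2, & r=1.
\end{cases}
\end{equation}
In particular, the best possible replacement for the factor $2^{P+1}-3$ of \cite{CRV} is $\sqrt{2P-1}$ when $r\ge2$ and $\sqrt P$ when $r=1$. We prove the corresponding formulas for merge trees, and we also treat oversampling, principal angles and other norms. Except at rank one, the lower bounds come from a single construction. It hides data inside a dominant mode so that the data reappear at a merge of our choice.

Section~\ref{sec:prev} examines the existing bounds and what they leave open. Section~\ref{sec:bounds} derives the new bounds. Section~\ref{sec:results} constructs matrices that attain them in the limit, and section~\ref{sec:conclusion} concludes. Appendix~\ref{app:shrink} compares MAT with a variant that shrinks the retained singular values.

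\section{Existing error bounds and motivation}\label{sec:prev}
In the series of MAT operations of \cite{CRV,VR}, every block is truncated to rank $r$ and is merged into a running approximation, which is then truncated to rank $r$. The bound proved in \cite{CRV} is
\begin{equation}\label{eq:CRV}
\|X-Z\|_2\le(2^{P+1}-3)\,\sigma_{r+1}.
\end{equation}
For a tree with $q$ levels of merges, the factor in the Frobenius bound of \cite{IO} grows as $(1+\sqrt2)^q$.

The exponential growth can be removed with known ideas. The computation contains $2P-1$ truncations, and each removes a matrix of norm at most $\sigma_{r+1}$. Adding their squares, as in \cite{CGV,HLR,Zhang}, gives
\begin{equation}\label{eq:base}
\|X-Z\|_2\le\sqrt{2P-1}\,\sigma_{r+1}.
\end{equation}
In the same way, the Frobenius factor can be reduced to $\sqrt{q+1}$. We regard these two upper bounds as the baseline and do not claim them as new. They leave the following questions open.
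\begin{enumerate}
\item Inequality~\eqref{eq:base} charges $\sigma_{r+1}^2$ to every truncation. It ignores the decay of the singular values, and it is the same for a balanced tree as for a series. How does the error really depend on the spectrum and on the tree?
\item The familiar bad input for the incremental SVD feeds one direction in instalments, each slightly too small to be kept \cite{GDP}. With one instalment per block, it gives the factor $\sqrt P$. Can the truncation of a block and the merge that follows it both lose the full amount in the same direction? Sharpness for a fixed tolerance \cite{Zhang} does not answer this. At a fixed rank, a direction is discarded only when $r$ others outweigh it, and those others also contribute to the spectrum of $X$.
\item The output of interest in POD is the subspace spanned by the modes. How large can its error be?
\end{enumerate}

\section{Error analysis for MAT operations}\label{sec:bounds}
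We use the following standard results. The first four can be found in \cite{Bhatia}.
\begin{enumerate}[label=(K\arabic*)]
\item (Weyl) If $A\preceq B$, then $\lambda_i(A)\le\lambda_i(B)$. If $C$ has rank at most $r$, then $\sigma_{r+i}(Y)\le\sigma_i(Y-C)$. Also, $|\sigma_i(Y)-\sigma_i(Y')|\le\|Y-Y'\|_2$.
\item (Ky Fan) If $\bv y_1,\dots,\bv y_l$ are orthonormal, then $\sum_{i\le l}\|Y\bv y_i\|_2^2\le\sum_{i\le l}\sigma_i^2(Y)$.
\item Let two subspaces $\mathcal U,\tilde{\mathcal U}$ of equal dimension have largest principal angle $\phi>0$. Then there are unit vectors $\bv e_1\in\mathcal U$ and $\bv e_2\perp\mathcal U$ such that $\cos\phi\,\bv e_1+\sin\phi\,\bv e_2$ lies in $\tilde{\mathcal U}$ and $-\sin\phi\,\bv e_1+\cos\phi\,\bv e_2$ is orthogonal to $\tilde{\mathcal U}$.
\item (Fan dominance) If $\sum_{i\le l}\sigma_i(Y)\le\sum_{i\le l}\sigma_i(Y')$ for all $l$, then $\|Y\|\le\|Y'\|$ in every unitarily invariant norm.
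\item (Bhatia and Kittaneh \cite{BK}) Let $1\le p\le\infty$, $a=\min(p,2)$ and $b=\max(p,2)$. If $Y=[Y_1\ \cdots\ Y_l]$ and $\bv y$ has entries $\|Y_i\|_{S_p}$, then $\|\bv y\|_b\le\|Y\|_{S_p}\le\|\bv y\|_a$.
\end{enumerate}

\subsection{MAT operations on a tree}
A \emph{merge tree} is a rooted tree whose $P$ leaves are the blocks of $X$ and whose other nodes, called merges, have at least two children. It has $N$ nodes and root $\rho$. For a binary tree, $N=2P-1$. The submatrix formed by the blocks below a node $v$ is $X_v$. Sums over $c$ run over the children of $v$.

Fix a working rank $r<m$ and an output rank $1\le k\le r$. At a leaf, let $W_v=X_v$. At a merge, let $W_v$ be the concatenation of the matrices $Z_c$. Set $Z_v=[W_v]_r$ for $v\ne\rho$, and let the output be $Z=Z_\rho=[W_\rho]_k$. The bound~\eqref{eq:CRV} concerns $k=r$, while the computations in \cite{CRV} use $r=3k$. Define
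\[
A_v=W_vW_v^T,\qquad B_v=Z_vZ_v^T,\qquad D_v=A_v-B_v\succeq0 .
\]
At a merge, $A_v=\sum_cB_c$. We write $F=X-[X]_r$, we let $F_v$ be the columns of $F$ below $v$, and we put
\[
w_i=\sigma_{r+i}^2=\sigma_i^2(F).
\]

The height $h(v)$ is $1$ at a leaf and $1+\max_ch(c)$ at a merge. Join every merge to one child of greatest height. This splits the nodes into $P$ disjoint paths, each starting at a leaf, and is known as the long-path decomposition. Let
\[
\ell_1\ge\ell_2\ge\dots\ge\ell_P
\]
be the numbers of nodes on the paths, and number the leaves so that leaf $i$ lies on path $i$. Path $i$ has one node of each height $1,\dots,\ell_i$. The number of nodes of height $h$ is therefore $n_h=\#\{i:\ell_i\ge h\}$. Path $1$ ends at the root. A path that branches off path $i$ is shorter than path $i$, so every leaf below a node of path $i$ has index at least $i$.

For a series, $(\ell_i)=(P,1,\dots,1)$. For the balanced binary tree with $P=2^q$, we have $\ell_i=q+1-\lceil\log_2i\rceil$.

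The first lemma records the orthogonality on which \eqref{eq:base} rests.

\begin{lemma}\label{lem:basic}
We have $Z=XQ$, where $Q$ is the orthogonal projector onto the row space of $Z$. Moreover,
\begin{gather}
(X-Z)(X-Z)^T=\sum_vD_v,\qquad XX^T-A_\rho=\sum_{v\ne\rho}D_v,\label{eq:sum}\\
\lambda_{r+i}(A_v)\le\sigma_i^2(F_v)\quad\text{for all $v$ and all $i\ge1$}.\label{eq:local}
\end{gather}
\end{lemma}
\begin{proof}
Let $Q_v$ project onto the row space of $Z_v$. We show by induction that $Z_v=X_vQ_v$. We have $W_v=X_v\hat Q_v$, where $\hat Q_v$ is the identity at a leaf and is block diagonal with blocks $Q_c$ at a merge. The row space of $Z_v$ lies in that of $W_v$, and so in the range of $\hat Q_v$. Hence $Z_v=W_vQ_v=X_vQ_v$.

It follows that $(X-Z)(X-Z)^T=XX^T-B_\rho$, and \eqref{eq:sum} is obtained by telescoping. Next, $A_v=X_v\hat Q_vX_v^T\preceq X_vX_v^T$, and $X_v-F_v$ has rank at most $r$. So (K1) gives \eqref{eq:local}.
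\end{proof}

\subsection{Error in the spectral norm}
Put $\delta_v=\lambda_{r+1}(A_v)$. This is $\|D_v\|_2$ at every node that truncates to rank $r$. Nodes of equal height involve disjoint sets of columns, so they cannot all draw on the same singular value of $F$. To be precise, take a leading right singular vector of $F_v$ for each node of height $h$, and extend it by zeros to $\mathbb R^n$. These $n_h$ vectors are orthonormal. By \eqref{eq:local} and (K2),
\begin{equation}\label{eq:level}
\sum_{v:\,h(v)=h}\delta_v\le\sum_{v:\,h(v)=h}\|F_v\|_2^2\le w_1+\dots+w_{n_h}.
\end{equation}
The term $w_i$ appears on the right exactly when $h\le\ell_i$. Define
\begin{equation}\label{eq:M}
M=\sum_{i=1}^P\ell_iw_i-w_1\le(N-1)\sigma_{r+1}^2 .
\end{equation}

\begin{theorem}\label{thm:spec}
For every merge tree and $1\le k\le r$,
\[
0\preceq XX^T-A_\rho\preceq MI\qquad\text{and}\qquad\|X-Z\|_2^2\le\sigma_{k+1}^2+M .
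\]
In particular, when $k=r$,
\begin{equation}\label{eq:spec}
\|X-Z\|_2^2\le\sum_{i=1}^P\ell_i\,\sigma_{r+i}^2 .
\end{equation}
\end{theorem}
\begin{proof}
The root is the only node of height $\ell_1$. Summing \eqref{eq:level} over $h<\ell_1$ gives $\sum_{v\ne\rho}\|D_v\|_2\le M$. By \eqref{eq:sum}, this proves the first statement. It also gives $\|D_\rho\|_2=\lambda_{k+1}(A_\rho)\le\sigma_{k+1}^2$, and the second statement follows from \eqref{eq:sum}.
\end{proof}

At rank one, the contribution $w_1+\dots+w_P$ of the leaves can be replaced by $w_1$ alone.

\begin{theorem}\label{thm:one}
For every binary merge tree and $k=r=1$,
\begin{equation}\label{eq:one}
\|X-Z\|_2^2\le\sigma_2^2+\sum_{i=1}^P(\ell_i-1)\,\sigma_{1+i}^2\le P\sigma_2^2 .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}, $Z=XQ$ and $X-Z=X(I-Q)$. Applying (K2) to their leading right singular vectors gives
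\[
\|Z\|_2^2+\|X-Z\|_2^2\le\sigma_1^2+\sigma_2^2 .
\]
At a leaf, $\|X_v\|_2^2=\tr B_v$. At a merge, $A_v$ has rank at most two, so $\tr D_v=\delta_v$. Therefore
\[
\sigma_1^2\le\sum_{\text{leaves}}\|X_v\|_2^2=\sum_{\text{leaves}}\tr B_v=\|Z\|_2^2+\sum_{\text{merges}}\delta_v .
\]
Together these give $\|X-Z\|_2^2\le\sigma_2^2+\sum_{\text{merges}}\delta_v$. Now sum \eqref{eq:level} over $h\ge2$. The last inequality in \eqref{eq:one} holds because $\sum_i(\ell_i-1)=P-1$.
\end{proof}

Two consequences are worth noting.
\begin{enumerate}
\item For a series, Theorems~\ref{thm:spec} and~\ref{thm:one} give the upper bounds in \eqref{eq:main}.
\item For a balanced tree, the gain over \eqref{eq:base} is unbounded. If $w_i=w_1/i$, the right side of \eqref{eq:spec} is $O(\log^2P)\,w_1$. If $w_i=w_1/\sqrt i$, it is $O(\sqrt P)\,w_1$. In both cases \eqref{eq:base} gives $(2P-1)w_1$, while $\|F\|_F^2/w_1$ grows without bound with the size of $X$.
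\end{enumerate}

\subsection{Quality of the computed modes}
The computed modes are the $k$ leading eigenvectors of $A_\rho$. Let $\phi$ be the largest principal angle between their span and the span of the $k$ true POD modes. Put $g=\sigma_k^2-\sigma_{k+1}^2$. The next proof compresses the problem to a plane, a device that goes back to Davis \cite{Davis}; see also \cite{DK}.

\begin{theorem}\label{thm:angle}
For every merge tree and $1\le k\le r$, if $M\le\bar M<g$, then
\begin{equation}\label{eq:angle}
\tan^2\phi\le\max_{0\le t\le\sigma_{k+1}^2}\ \frac{t(\bar M-t)}{(g+t)(g+t-\bar M)} .
\end{equation}
\end{theorem}
\begin{proof}
Assume $\phi>0$, and take $\bv e_1,\bv e_2$ from (K3), with $\mathcal U$ the true subspace. Let $\hat G$ and $\hat A$ be the compressions of $XX^T$ and $A_\rho$ to their span. In this basis, $\hat G=\diag(\mu+g',\mu)$ with $\mu\le\sigma_{k+1}^2$ and $g'\ge g$.

The vector $(\cos\phi,\sin\phi)^T$ lies in the leading invariant subspace of $A_\rho$, and $\bv z=(-\sin\phi,\cos\phi)^T$ is orthogonal to that subspace. So $\hat A\bv z=\alpha\bv z$, where $\alpha$ is the smaller eigenvalue of $\hat A$. Since $0\preceq\hat A\preceq\hat G$, the number $t=\mu-\alpha$ lies in $[0,\sigma_{k+1}^2]$.

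Let $\hat D=\hat G-\hat A$. Theorem~\ref{thm:spec} gives $0\preceq\hat D\preceq\bar MI$, and hence $\|\hat D\bv z\|_2^2\le\bar M\bv z^T\hat D\bv z$. As $\hat D\bv z=\diag(g'+t,t)\bv z$, this reads
\[
(g'+t)(g'+t-\bar M)\sin^2\phi\le t(\bar M-t)\cos^2\phi .
\]
Replacing $g'$ by $g$ does not increase the left side, and \eqref{eq:angle} follows.
\end{proof}

For a series with $k=r$, take $\bar M=(2P-2)\sigma_{r+1}^2$. With $P$ fixed and $\sigma_r/\sigma_{r+1}\to\infty$, the bound becomes
\[
\tan\phi\le(1+o(1))\sqrt{2P-3}\;\sigma_{r+1}^2/\sigma_r^2 .
\]
The Davis--Kahan theorems \cite{DK}, applied to a perturbation of norm $\bar M$, give a coefficient of order $P$ here.

\subsection{Error in other norms}
For $1\le s\le\infty$, let $\kappa_s(v)=1$ at a leaf, and at a merge let
\[
\kappa_s(v)=1+\Big(\sum_c\kappa_s(c)^s\Big)^{1/s},
\]
with the maximum when $s=\infty$. Write $\kappa_s=\kappa_s(\rho)$. Then $\kappa_1=N$ and $\kappa_\infty=\ell_1$. For a series, $\kappa_s=P+o(P)$ for each $s>1$, because the increments from one merge to the next tend to $1$.

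\begin{theorem}\label{thm:norms}
Let $k=r$. For every merge tree and $1\le p\le\infty$,
\begin{equation}\label{eq:schatten}
\|X-Z\|_{S_p}\le\kappa_s^{1/a}\,\|F\|_{S_p},\qquad\text{where } a=\min(p,2),\quad b=\max(p,2),\quad \frac1s=1-\frac ab .
\end{equation}
Furthermore, $\|X-Z\|\le\kappa_2\|F\|$ in every unitarily invariant norm.
\end{theorem}
\begin{proof}
Let $E_v=D_v^{1/2}$. By \eqref{eq:local}, $\sigma_i(E_v)\le\sigma_i(F_v)$ for all $i$. Let $E_{\le v}$ be the concatenation of the matrices $E_{v'}$ over the subtree rooted at $v$. By \eqref{eq:sum}, $E_{\le\rho}$ has the singular values of $X-Z$. We claim that $\|E_{\le v}\|_{S_p}^a\le\kappa_s(v)\|F_v\|_{S_p}^a$. This is clear at a leaf. At a merge,
\begin{align*}
\|E_{\le v}\|_{S_p}^a&\le\|F_v\|_{S_p}^a+\sum_c\kappa_s(c)\|F_c\|_{S_p}^a\\
&\le\|F_v\|_{S_p}^a+(\kappa_s(v)-1)\,\big\|(\|F_c\|_{S_p})_c\big\|_b^a\le\kappa_s(v)\|F_v\|_{S_p}^a .
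\end{align*}
The three steps use (K5) with the induction hypothesis, H\"older's inequality, and (K5) again. This proves \eqref{eq:schatten}.

For the last statement, fix $l$ and put $\tau=\sigma_l(F)$. Form $F'$ from $F$, and $E'_v$ from $E_v$, by replacing each singular value $x$ with $\max(x-\tau,0)$. Then $\|F-F'\|_2\le\tau$, so (K1) gives $\sigma_i(E'_v)\le\sigma_i(F'_v)$, where $F'_v$ denotes the columns of $F'$ below $v$. The induction above used nothing else about the two families. With $p=1$, it gives $\|E'_{\le\rho}\|_{S_1}\le\kappa_2\|F'\|_{S_1}$.

Next, $\|E_{\le\rho}-E'_{\le\rho}\|_2\le\sqrt N\tau$. We have $\kappa_2^2\ge N$, because $\kappa_2(v)^2\ge1+\sum_c\kappa_2(c)^2$. Hence
\[
\sum_{i\le l}\sigma_i(X-Z)\le\kappa_2\big(\|F'\|_{S_1}+l\tau\big)=\kappa_2\sum_{i\le l}\sigma_i(F),
\]
and (K4) completes the proof.
\end{proof}

\section{Results on worst-case matrices}\label{sec:results}
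In this section, the tree and the ranks are fixed. Suprema are taken over matrices of all sizes and over their partitions into $P$ blocks. A prescribed sequence of singular values is nonincreasing, has finitely many nonzero terms, and has $\sigma_{r+1}>0$.

\subsection{Feeding data into a merge}
The data enter only at the leaves, but a merge can be made to receive columns that no earlier truncation has seen. Let $\bv e,\bv u,\bv f_1,\bv f_2$ be orthonormal. Take $r=2$, $\theta$ slightly less than $1$, $L$ large, and
\[
X_1=\big[\,L\bv e+\sqrt{\theta/2}\,\bv u\quad\bv f_1\quad\sqrt\theta\,\bv u\,\big],\qquad
X_2=\big[\,L\bv e-\sqrt{\theta/2}\,\bv u\quad\bv f_2\quad\sqrt\theta\,\bv u\,\big].
\]
Then $\sigma_3=1$. In the limit $L\to\infty$, each leaf discards its third column. At the merge, the difference of the two long columns produces another copy of $\sqrt\theta\,\bv u$, which is also discarded. The squared error tends to $3\theta$.

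To state the general form, fix $1\le j<k$. Give each node $v$ a matrix $Y_v$ with $m_0$ rows, having at most $j$ columns if $v$ is a merge. A \emph{fed run} is a family of matrices satisfying
\[
A_v^0=Y_vY_v^T+\sum_cB_c^0,\qquad B_v^0=[A_v^0]_{r-j},\qquad D_v^0=A_v^0-B_v^0 ,
\]
with $k-j$ in place of $r-j$ at the root. It is a MAT computation in which new columns arrive at every node.

\begin{lemma}\label{lem:feed}
There are partitioned matrices $X=X(L)$ with $j+m_0$ rows such that
\begin{equation}\label{eq:gram}
XX^T=PL^2I_j\oplus\sum_vY_vY_v^T ,
\end{equation}
and which have the following property. Along some sequence $L\to\infty$, and for some fed run, $D_v\to0\oplus D_v^0$ at every node. Along the same sequence, computed mode number $j+1$ tends to $(\bv 0,\bv x)$, where $\bv x$ is a leading eigenvector of $A_\rho^0$.
\end{lemma}
\begin{proof}
At merges, pad $Y_v$ with zeros to exactly $j$ columns. Let $p_v$ be the number of leaves below $v$. At each merge choose numbers $\eta_c$ with $\sum_cp_c\eta_c=0$ and $\sum_cp_c\eta_c^2=1$. This is possible since there are at least two children. Define $T_\rho=0$ and $T_c=T_v+\eta_cY_v$, and put
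\[
C_v=\begin{bmatrix}LI_j\\T_v\end{bmatrix},\qquad \bar Y_v=\begin{bmatrix}0\\Y_v\end{bmatrix}.
\]
The block at a leaf $v$ is $X_v=[\,C_v\ \ \bar Y_v\,]$. Since $C_c=C_v+\eta_c\bar Y_v$, at every merge we have
\begin{equation}\label{eq:pool}
\sum_cp_cC_cC_c^T=p_vC_vC_v^T+\bar Y_v\bar Y_v^T .
\end{equation}
This is the usual formula for pooling sample variances \cite{CGL}. Summing it over the merges gives \eqref{eq:gram}. It also shows that the matrices $A'_v=A_v-p_vC_vC_v^T$ satisfy
\[
A_v'=\bar Y_v\bar Y_v^T+\sum_c(A_c'-D_c).
\]

We proceed from the leaves to the root, passing to a subsequence at each node. Suppose that $A_c'\to0\oplus A_c^0$ and $D_c\to0\oplus D_c^0$ for all children of $v$. Then $A_v'\to0\oplus A_v^0$. Let $(\alpha_i,\bv x_i)$ be the ordered orthonormal eigenpairs of $A_v$ used in the truncation. Since $C_v$ has rank $j$, (K1) gives $0\le\alpha_i\le\|A'_v\|_2$ for $i>j$. We may therefore assume that these $m_0$ eigenpairs converge. They satisfy
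\begin{equation}\label{eq:eig}
p_vC_v\,(C_v^T\bv x_i)=(\alpha_iI-A_v')\bv x_i ,
\end{equation}
and the right side is bounded. The first $j$ rows of \eqref{eq:eig} give $C_v^T\bv x_i=O(1/L)$. As $C_v^T=[\,LI_j\ \ T_v^T\,]$ and $T_v$ does not depend on $L$, the first $j$ entries of $\bv x_i$ tend to zero. The last $m_0$ rows of the left side of \eqref{eq:eig} are $p_vT_vC_v^T\bv x_i$, and they also tend to zero.

The limits of $(\alpha_i,\bv x_i)$ for $i>j$ thus form a complete, ordered, orthonormal system of eigenpairs of $A_v^0$. Use this system to define $B_v^0$. Then $D_v=\sum_{i>r}\alpha_i\bv x_i\bv x_i^T$ tends to $0\oplus D_v^0$. At the root, the same holds with $k$ in place of $r$, and the case $i=j+1$ gives the last statement.
\end{proof}

\subsection{Worst case in the spectral norm}
\begin{theorem}\label{thm:speclow}
\begin{enumerate}[label=(\alph*)]
\item Let $k=r\ge2$. For every merge tree and every prescribed sequence $\sigma_{r+1},\sigma_{r+2},\dots$, the supremum of $\|X-Z\|_2^2$ is $\sum_i\ell_i\sigma_{r+i}^2$.
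\item Let $2\le k<r$. For every merge tree and every prescribed sequence $\sigma_{k+1},\sigma_{k+2},\dots$ with $\sigma_r^2>w_1+\dots+w_P$, the supremum is $\sigma_{k+1}^2+M$.
\item Let $k=r=1$. For every binary merge tree and every prescribed sequence $\sigma_2,\sigma_3,\dots$, the supremum is $\sigma_2^2+\sum_i(\ell_i-1)\sigma_{1+i}^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thm:spec} and~\ref{thm:one}. In the constructions, $\theta<1$ is close to $1$, and the vectors $\bv u$, $\bv f_i$ and $\bv q_l$ are orthonormal. Let $\mathcal F$ be the span of the $\bv f_i$.

\emph{Parts (a) and (b).} We use Lemma~\ref{lem:feed} with $j=k-1$. The fed run then keeps one direction at the root and $r-k+1$ directions elsewhere. Put $\bar w=w_1+\dots+w_P$. The matrices $Y_v$ consist of the following columns.
\begin{enumerate}
\item Leaf $i$ receives $\sqrt{w_i}\,\bv f_i$. Leaf $1$ also receives the nonzero columns $\sqrt{w_i}\,\bv f_i$ with $i>P$.
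\item Leaf $i$ receives $\sigma_l\sqrt{w_i/\bar w}\;\bv q_l$ for $k<l\le r$. There are no such columns in (a).
\item Each node $v\ne\rho$ of path $i$ receives $\sqrt{\theta w_i}\,\bv u$. The root receives $\sqrt\theta\,\sigma_{k+1}\bv u$.
\end{enumerate}
By \eqref{eq:gram}, the eigenvalues of $XX^T$ are $PL^2$, repeated $k-1$ times, together with $\theta(\sigma_{k+1}^2+M)$ and the prescribed values $\sigma_{k+1}^2,\sigma_{k+2}^2,\dots$. Since $M>0$, they are in this order when $\theta$ is close to $1$ and $L$ is large.

Consider any fed run and a node $v\ne\rho$ of path $i$. Every leaf below $v$ has index at least $i$, so $A_v^0=0$ if $w_i=0$. If $w_i>0$, we claim that $v$ keeps all the $\bv q_l$ and one direction of $\mathcal F$ with eigenvalue $w_i$. Assume that the children behave as described. Then $A_v^0$ is a direct sum of three parts.
\begin{itemize}
\item Each $\bv q_l$ has eigenvalue at least $\sigma_l^2w_i/\bar w>w_i$.
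\item The largest eigenvalue on $\mathcal F$ is $w_i$, because different children contribute orthogonal directions.
\item The vector $\bv u$ has eigenvalue $\theta w_i<w_i$.
\end{itemize}
This proves the claim. At the root, $\bv u$ has eigenvalue $\theta\sigma_{k+1}^2$, while the largest eigenvalue is $\sigma_{k+1}^2$. So $\bv u$ is discarded at every node, and
\[
\sum_v\bv u^TD_v^0\bv u=\theta(\sigma_{k+1}^2+M).
\]
Apply Lemma~\ref{lem:feed} and \eqref{eq:sum}, and then let $\theta\to1$.

\emph{Part (c).} Here we give the blocks directly. Each merge has one child on its own path, and we call the other its side child. Call a node \emph{active} if it is not a side child. Path $1$ has $\ell_1$ active nodes, and path $i\ge2$ has $\ell_i-1$. Let $e(v)$ be the leaf reached from $v$ by repeatedly passing to the side child, with $e(v)=v$ at a leaf. An active node $v$ is the first active node met on the way up from $e(v)$. So distinct active nodes give distinct leaves.

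Place the columns $\sqrt{w_i}\,\bv f_i$ as in item~1 above. For each active node $v$ of path $i$, add the column $\sqrt{\theta w_i}\,\bv u$ to leaf $e(v)$. Choose $\theta$ so that no positive $\theta w_i$ equals any $w_{i'}$. The eigenvalues of $XX^T$ are
\[
\sigma_1^2=\theta\Big(w_1+\sum_i(\ell_i-1)w_i\Big)
\]
with eigenvector $\bv u$, followed by $w_1,w_2,\dots$.

Let $v$ lie on path $i$. We claim that $A_v$ is the sum of a matrix on $\mathcal F$ with largest eigenvalue $w_i$ and a multiple of $\bv u\bv u^T$, to which only leaf $e(v)$ can contribute. This is true at the leaves. Where it is true, the choice of $\theta$ ensures that the retained vector lies in $\mathcal F$ or along $\bv u$. At an active node the multiple is at most $\theta w_i$, so the retained vector lies in $\mathcal F$ and has squared norm $w_i$. The child on the path of $v$ is active, and the side child $c$ has $e(c)=e(v)$. The claim therefore passes from the children to $v$.

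The root is active, so $\bv u^TZ=0$ and $\|X-Z\|_2^2\ge\sigma_1^2$. Let $\theta\to1$.
\end{proof}

This completes the proof of \eqref{eq:main}. Take $w_1=\dots=w_P$ in (a), with no further nonzero values. Each block then has only $r+1$ columns, yet all $N$ truncations lose almost $\sigma_{r+1}^2$ in the same direction. Thin blocks alone therefore do not guarantee small local errors.

\subsection{Worst case for the computed modes}
\begin{theorem}\label{thm:anglelow}
Let $3\le k\le r$, and take any merge tree. Prescribe $\sigma_k>\sigma_{k+1}\ge\sigma_{r+1}>0$, the last two being the same number when $k=r$. Put $\bar M=(N-1)\sigma_{r+1}^2$. If $g>\bar M$, the supremum of $\tan^2\phi$ is the right side of \eqref{eq:angle}. If $g<\bar M$, the supremum of $\phi$ is $\pi/2$.
\end{theorem}
\begin{proof}
Scale so that $\sigma_{r+1}=1$. Let $H=\diag(\sigma_k^2,\sigma_{k+1}^2)$ act on a plane with basis $\bv e_1,\bv e_2$. Let $\bv d$ be a vector in this plane with $\bv d\bv d^T\preceq H$ and $\|\bv d\|_2^2<N-1$. We use Lemma~\ref{lem:feed} with $j=k-1\ge2$ and the following columns.
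\begin{enumerate}
\item Each leaf receives $r+1$ unit columns. All these columns are orthogonal to each other and to the plane.
\item Each node $v\ne\rho$ receives $\bv d/\sqrt{N-1}$.
\item The root receives the two columns of $(H-\bv d\bv d^T)^{1/2}$.
\end{enumerate}
For large $L$, equation~\eqref{eq:gram} shows that $X$ has the prescribed singular values, and that its $k$ leading modes span $\mathbb R^j\oplus\operatorname{span}(\bv e_1)$. At each node below the root, $A_v^0$ has at least $r-j$ eigenvalues equal to $1$ outside the plane, so the copy of $\bv d$ is discarded. Hence $A_\rho^0$ is the direct sum of $H-\bv d\bv d^T$ and an orthogonal projector. By Lemma~\ref{lem:feed}, the supremum of $\phi$ is at least the angle between $\bv e_1$ and some leading eigenvector of $A_\rho^0$.

Suppose that $g<\bar M$. Take $\bv d=\sqrt\beta\,\bv e_1$ with $g<\beta<\min(\bar M,\sigma_k^2)$. Then $\bv e_1$ is an eigenvector of $A_\rho^0$ with eigenvalue less than $\sigma_{k+1}^2$. Every leading eigenvector is orthogonal to it.

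Suppose that $g>\bar M$. Let $t$ attain the maximum in \eqref{eq:angle}, so that $t>0$, and write the maximum as $\tan^2\psi$ with $0<\psi<\pi/2$. Put
\[
H'=\diag(g+t,t),\qquad\bv z=(-\sin\psi,\cos\psi)^T,\qquad\bv d_0=H'\bv z/\sqrt{\bv z^TH'\bv z}.
\]
The definition of $\psi$ says that $\|\bv d_0\|_2^2=\bar M$. By the Cauchy--Schwarz inequality, $H'-\bv d_0\bv d_0^T$ is positive semidefinite, and it annihilates $\bv z$. Also, $H=H'+(\sigma_{k+1}^2-t)I$. So $H-\bv d_0\bv d_0^T$ is positive semidefinite, with leading eigenvector $(\cos\psi,\sin\psi)^T$. Its leading eigenvalue is at least $\sigma_k^2-\bar M>\sigma_{k+1}^2\ge1$, and its other eigenvalue is at most $\sigma_{k+1}^2$. Take $\bv d=\sqrt\theta\,\bv d_0$ and let $\theta\to1$ from below. The leading eigenvalue of $A_\rho^0$ stays simple, and the angle tends to $\psi$.
\end{proof}

For a series with $3\le k\le r$, the value $(2P-2)\sigma_{r+1}^2$ is thus the exact threshold for the gap $\sigma_k^2-\sigma_{k+1}^2$. Below it, a POD mode can be lost entirely.

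\subsection{Worst case in other norms}
\begin{theorem}\label{thm:normslow}
For every merge tree, the constant in \eqref{eq:schatten} is the best possible when $p\in\{2,\infty\}$ and $r\ge2$, and when $1\le p<2$ and $r\ge2N$. For $r\ge2N$, the number $\kappa_2$ is the best constant that is valid in all unitarily invariant norms.
\end{theorem}
\begin{proof}
For $p=\infty$, apply Theorem~\ref{thm:speclow}(a) with $w_1=\dots=w_P$. For $p=2$, apply it with $w_1=1$ and $w_2=0$. Then $\|F\|_{S_p}=1$ for every $p$, and $\|X-Z\|_2^2$ approaches $\ell_1=\kappa_\infty$.

Let $1\le p<2$, so that $s=2/(2-p)$. Give the root the mass $\mu_\rho=1$, and divide the mass of each merge among its children in proportion to $\kappa_s(c)^s$. Since $1+sp/2=s$,
\[
\sum_c\kappa_s(c)\,\mu_c^{p/2}=(\kappa_s(v)-1)\,\mu_v^{p/2}.
\]
By induction, $\sum_v\mu_v^{p/2}=\kappa_s$.

We use Lemma~\ref{lem:feed} with $j=r-N\ge N$ and $m_0=N+1$, so that the fed run has rank $N$. Take an orthonormal basis consisting of $\bv f$ and one vector $\bv u_v$ for each node. Choose $0<\theta_1<\dots<\theta_{\ell_1+1}<1$. We arrange that
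\[
A_v^0=\mu_v\Big(\bv f\bv f^T+\theta_{h(v)}\bv u_v\bv u_v^T+\theta_{h(v)+1}\sum_{v'\ne v}\bv u_{v'}\bv u_{v'}^T\Big),
\]
which forces $D_v^0=\theta_{h(v)}\mu_v\bv u_v\bv u_v^T$. At a leaf, take $Y_v=(A_v^0)^{1/2}$. At a merge, the matrix $A_v^0-\sum_cB_c^0$ is diagonal and vanishes on $\bv f$. Its entries are nonnegative because $h(c)+1\le h(v)$. It can therefore be written as $Y_vY_v^T$ with $N\le j$ columns.

The matrix $X$ has $r+1$ rows, and the row belonging to $\bv f$ has norm $1$. Hence $\|F\|_{S_p}\le1$. On the other hand, $\|X-Z\|_{S_p}^p$ tends to $\sum_v(\theta_{h(v)}\mu_v)^{p/2}$, which approaches $\kappa_s$ as $\theta_1\to1$. The last statement follows from the case $p=1$.
\end{proof}

For $2<p<\infty$, the example used for $p=2$ shows that the best constant lies between $\sqrt{\ell_1}$ and $\sqrt{\kappa_s}$. For a series, this determines it asymptotically. Table~\ref{tab:series} collects the constants for that case.

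\begin{table}[ht]
\centering
\caption{Best constant $C$ in $\|X-Z\|\le C\|X-[X]_r\|$ for a series of MAT operations on $P$ blocks.}
\label{tab:series}
\begin{tabular}{lll}
\toprule
Norm & Rank & Best constant\\
\midrule
Spectral & $r=1$ & $\sqrt P$\\
Spectral & $r\ge2$ & $\sqrt{2P-1}$\\
Schatten, $2<p<\infty$ & $r\ge2$ & $(1+o(1))\sqrt P$\\
Frobenius & $r\ge2$ & $\sqrt P$\\
Schatten, $1\le p<2$ & $r\ge4P-2$ & $\kappa_{2/(2-p)}^{1/p}=(1+o(1))P^{1/p}$\\
All unitarily invariant norms & $r\ge4P-2$ & $\kappa_2=(1+o(1))P$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
In this paper, we replaced the exponential error bound for MAT operations by the exact worst case, for every rank, every binary merge tree and every sequence of trailing singular values. The worst squared error is a weighted sum of the first $P$ squared trailing singular values. The tree enters only through the lengths of its long paths. The construction behind the lower bounds also gave the exact worst-case principal angle and the best constants in several other norms.

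Some cases remain open. Our lower bounds leave the largest singular values free, and those obtained from Lemma~\ref{lem:feed} let $\sigma_1$ tend to infinity. We have not found the worst case when the whole spectrum is prescribed. With oversampling, exactness is proved only under the hypotheses of Theorem~\ref{thm:speclow}(b), and the angle bound is shown to be exact only for $k\ge3$. We have also not determined the exact Schatten constants for $2<p<\infty$, or for $p<2$ at small rank.

\appendix
\section{Comparison with shrinkage of the singular values}\label{app:shrink}
The weights $\ell_i$ arise because one retained direction can cause a loss at every node of a path. They disappear if the truncation is replaced by the shrinkage used in Frequent Directions \cite{GLPW}. In this variant, $A_v=X_vX_v^T$ at a leaf and $A_v=\sum_cB_c$ at a merge. The matrix $B_v$ is obtained from $A_v$ by replacing each eigenvalue $x$ with $\max(x-\delta_v,0)$, where $\delta_v=\lambda_{r+1}(A_v)$. The following is a small refinement of the analysis in \cite{GLPW}, where the sum runs over all the remaining singular values.

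\begin{proposition}
For the variant with shrinkage, let $\tilde U$ be an orthonormal basis for the range of $B_\rho$. For every merge tree and $1\le j\le r+1$,
\[
\|X-\tilde U\tilde U^TX\|_2^2\le\|XX^T-B_\rho\|_2\le\frac1j\sum_{i=1}^{jN}\sigma_{r+1-j+i}^2 .
\]
\end{proposition}
\begin{proof}
The first inequality holds because $B_\rho$ vanishes on the orthogonal complement of the range of $\tilde U$. Let $\Pi_v$ project onto $r+1$ leading eigenvectors of $A_v$, and put $D_v=A_v-B_v$. Then $\delta_v\Pi_v\preceq D_v\preceq\delta_vI$ and $XX^T-B_\rho=\sum_vD_v$. It is therefore enough to bound $\sum_v\delta_v$.

Let $\Omega$ project onto the orthogonal complement of the first $r+1-j$ POD modes of $X$. The ranges of $\Pi_v$ and $\Omega$ share a subspace of dimension $j$. Let $\Pi'_v$ be its projector. Then $\sum_v\delta_v\Pi_v'\preceq\Omega XX^T\Omega$. The left side has rank at most $jN$ and trace $j\sum_v\delta_v$. By (K1), this trace is at most the sum of the $jN$ largest eigenvalues of the right side.
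\end{proof}

With $j=1$, the bound is $w_1+\dots+w_N$. Since $\ell_i\ge1$ and $\sum_i\ell_i=N$, it never exceeds $\sum_i\ell_iw_i$, which is the exact worst case of MAT for $r\ge2$.

\end{document}
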